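\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Estimation With Latin Hypercube Sampling in Any Dimension:\\ A Berry--Esseen Theorem and a Sharp Threshold for Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latin Hypercube Sampling (LHS) is often used when the number $d$ of inputs is comparable to the number $n$ of runs, but its limit theorems keep $d$ fixed. We prove a multivariate Berry--Esseen theorem for LHS, under a third moment condition and with the optimal rate $n^{-1/2}$, whose constant does not depend on $d$. We deduce the asymptotic normality of non-smooth $Z$-estimators and $M$-estimators with no restriction on the growth of $d$. We then determine when these results can be used without replicating the design. Over a class of integrands with mildly regular main effects, the variance can be estimated consistently from one design if and only if $d=o(n^2)$. When $d/n^2\to\infty$, every valid confidence interval is as long as the i.i.d.\ interval for some integrand that LHS integrates exactly. The main tool is a new inequality for products of functions of the design points.
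\end{abstract}

\section{Introduction}

Latin Hypercube Sampling (LHS) \cite{LHS} places $n$ points in $[0,1]^d$ so that every coordinate visits each of $n$ equal intervals once. Such a design exists for all $n$ and $d$, which explains its use for expensive simulators with many inputs. A common recommendation for computer experiments is to take $n$ close to $10d$ \cite{Loeppky}.

Stein \cite{Stein} showed that LHS removes the additive part of an integrand from the asymptotic variance of the sample mean. Owen \cite{Owen} proved a Central Limit Theorem (CLT) for bounded integrands. Loh \cite{Loh} obtained a multivariate Berry--Esseen bound under a third moment condition, with a constant depending on $d$. The case $d=2$ is the combinatorial CLT, whose optimal rate is due to Bolthausen \cite{Bolthausen}; see also \cite{ChenFang}, and \cite{Dumbgen} for a functional version. Recently, Hakimi \cite{Hakimi} passed from means to $Z$-estimators with twice differentiable scores. He asked for results on less regular scores and on $M$-estimators, and pointed to simulators with many inputs as the main application.

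These theorems do not justify a normal approximation when $d$ is of order $n$. The usual couplings meet a real obstacle there: moving one point to a prescribed cell displaces up to $d$ other points, and so can disturb most of the design. Some standard measures of dependence for LHS are in fact unbounded in $d$ \cite{Doerr}. A second difficulty is that the limiting variance involves all $d$ main effects. The methods of \cite{Owen,Loh} for inference from a single design are also analyzed for fixed $d$.

This paper resolves both difficulties.
\begin{itemize}
\item The Berry--Esseen theorem holds for LHS with a constant independent of $d$ (Theorem \ref{BE}). No smoothness or low effective dimension is assumed. The classical theorem and Bolthausen's theorem are contained in the cases $d=1$ and $d=2$.
\item Non-smooth $Z$-estimators and $M$-estimators are asymptotically normal, with the reduced variance, along any sequence of dimensions (Theorem \ref{ZM}). For monotone scores we also obtain a rate (Theorem \ref{mono}).
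\item The variance can be estimated from the design itself exactly when $d=o(n^2)$ (Theorems \ref{upper} and \ref{lower}). Far beyond this threshold the variance reduction still occurs, but no uniformly valid interval can exploit it on all additive integrands.
\end{itemize}

The first two results rest on Theorem \ref{product}, which strengthens the permanent inequality of Carlen, Lieb and Loss \cite{CLL} for a subset of the rows. For a single permutation, expansions of permanents around a product, with bounds for the centered terms, were developed by Roos \cite{Roos} and by Han and Niles-Weed \cite{HNW}. We use an expansion of the same kind. The new step is a bound for arbitrary multilinear forms on Hilbert spaces, with constant exactly one. It can therefore be iterated over the $d$ columns without loss, as is done for hypercontractive inequalities.

Section \ref{notation} fixes the notation. Section \ref{mean} treats the sample mean, and Section \ref{Z} treats $Z$-estimators and $M$-estimators. Section \ref{appl} applies the results to confidence regions.

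\section{Notation, definitions and first properties of LHS}\label{notation}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Take uniform random permutations $\tau_1,\dots,\tau_d$ of $[n]$ and uniform variables $u_j^{(i)}$ on $[0,1]$, all independent. The design points $x^{(1)},\dots,x^{(n)}$ are given by
\[
x_j^{(i)}=\big(\tau_j(i)-u_j^{(i)}\big)/n .
\]
They are exchangeable, and each is uniform on $[0,1]^d$. The intervals $((s-1)/n,s/n]$ are called \emph{strata} and their products \emph{cells}. A \emph{step function} is a function that is constant on each cell. We write
\[
Pg=\int_{[0,1]^d}g,\qquad P_ng=\frac1n\sum_{i=1}^ng(x^{(i)}),\qquad \G g=\sqrt n\,(P_ng-Pg).
\]
The Euclidean norm is $|\cdot|$, the norm of $L^p([0,1]^d)$ or of $L^p(\PP)$ is $\|\cdot\|_p$, and $\Phi$ is the standard normal distribution function. Suprema are assumed measurable. \emph{Constants denoted by $C$ or $c$ never depend on $n$ or $d$.}

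Let $E_j$ be the operator that integrates out $x_j$, and let $S_j$ average $x_j$ over its stratum. Put $D_j=S_j-E_j$ and
\[
Q_u=\prod_{j\in u}D_j\prod_{j\notin u}E_j\quad(u\subset[d]),\qquad \Pi_r=\sum_{|u|=r}Q_u .
\]
The $Q_u$ are mutually orthogonal projections, and their sum is the projection onto step functions. For $g:[0,1]^d\to\R^q$ define
\[
g^\circ=g-Pg-\Pi_1g,\qquad R_n(g)=P\big(g^\circ g^{\circ T}\big).
\]
The map $g\mapsto g^\circ$ is an orthogonal projection, so $\Cov(g)-R_n(g)$ is positive semi-definite. For fixed $g\in L^2$, the matrix $R_n(g)$ converges to the covariance of the non-additive part of $g$, which is the limit found in \cite{Stein,Loh}.

The following facts are known. The second goes back to \cite{Stein}; for the third, see \cite{Kwapien}.

\begin{proposition}\label{basic}
Let $g\in L^2$ be real-valued.
\begin{enumerate}
\item $\G g=\sqrt n\,P_ng^\circ$.
\item $|\Var(\G g)-R_n(g)|\le R_n(g)/(n-1)$. In particular, $\Var(\G g)\le2\|g\|_2^2$.
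\item $\|g^\circ\|_p\le C_p\|g\|_p$ for $2\le p<\infty$.
\end{enumerate}
\end{proposition}

\emph{Proof.} Each stratum is visited once, so $P_nQ_{\{j\}}g=0$. This gives the first assertion. The conditional expectation of $g(x^{(2)})$ given $x^{(1)}$ is obtained by applying to $g$ the operator
\begin{equation}\label{pair}
\prod_{j=1}^d\Big(E_j-\frac{D_j}{n-1}\Big)=\sum_{r\ge0}\Big(\frac{-1}{n-1}\Big)^r\Pi_r .
\end{equation}
Hence $\Var(\G g^\circ)=\|g^\circ\|_2^2+(n-1)\sum_{r\ge2}(1-n)^{-r}\|\Pi_rg^\circ\|_2^2$, which gives the second assertion. Finally, the map $g\mapsto(Q_{\{j\}}g)_j$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By interpolation, $\sum_j\|Q_{\{j\}}g\|_p^p\le2^p\|g\|_p^p$. The functions $Q_{\{j\}}g$ are independent and centered under $P$, so Rosenthal's inequality gives $\|\Pi_1g\|_p\le C_p\|g\|_p$. $\blacksquare$

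We also need the following theorem of \cite{CLL}.

\begin{proposition}\label{perm}
If $\tau$ is a uniform permutation of $[n]$ and $a_1,\dots,a_n:[n]\to[0,\infty)$, then
\[
\E\prod_{i=1}^na_i(\tau(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{s=1}^na_i(s)^2\Big)^{1/2}.
\]
\end{proposition}

\section{The sample mean under LHS in any dimension}\label{mean}

Our main result is the following.

\begin{theorem}\label{BE}
For every $q\ge1$ there is a constant $C_q$ with the following property. Let $n\ge2$ and $d\ge1$, and let $g:[0,1]^d\to\R^q$ belong to $L^3$, with $R=R_n(g)$ non-singular. Then
\[
\sup_{A}\Big|\PP\big(R^{-1/2}\G g\in A\big)-\mathcal N_q(0,I)(A)\Big|\le C_q\,\frac{P|R^{-1/2}g^\circ|^3}{\sqrt n},
\]
where $A$ ranges over the convex Borel subsets of $\R^q$.
\end{theorem}

By Proposition \ref{basic}, $g^\circ$ may be replaced by $g-Pg$ on the right, at the cost of changing $C_q$. The rate is optimal: if $g$ equals $1$ and $-1$ on the two halves of every stratum of $x_1$, then $nP_ng$ is a sum of $n$ independent signs.

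\subsection{An inequality for products}

For $0<\rho\le1$ and complex-valued $g\in L^2$, put
\[
\|g\|_{(\rho)}^2=\sum_{r\ge0}\rho^{2r}\|\Pi_rg\|_2^2\le\|g\|_2^2 .
\]

\begin{theorem}\label{product}
Let $1\le k\le n$ and $\rho=\min\{1,20\sqrt{k/n}\}$. For every $d$ and all complex-valued $g_1,\dots,g_k\in L^2([0,1]^d)$,
\[
\Big|\E\prod_{i=1}^kg_i(x^{(i)})\Big|\le\prod_{i=1}^k\|g_i\|_{(\rho)} .
\]
\end{theorem}

The order of $\rho$ cannot be improved. Taking $g_i=1+\ii ta(x_1)$, with $a$ a centered real step function, and letting $t\to0$ shows that $\rho^2\ge(k-1)/(n-1)$ is necessary.

In the next two lemmas, $\tau$ is a uniform permutation of $[n]$ and the $H_i$ are finite-dimensional complex Hilbert spaces. A multilinear form $\Lambda$ is a \emph{contraction} if $|\Lambda(v_1,v_2,\dots)|\le\prod_i\|v_i\|$.

\begin{lemma}\label{centered}
Let $2\le b\le n$ and let $\Lambda$ be a contraction on $H_1\times\dots\times H_b$. Let $w_i:[n]\to H_i$ satisfy $\sum_sw_i(s)=0$, and put $\sigma_i^2=n^{-1}\sum_s\|w_i(s)\|^2$. Then
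\[
\big|\E\Lambda\big(w_1(\tau(1)),\dots,w_b(\tau(b))\big)\big|\le\Big(\frac{9e^2b}{2n}\Big)^{b/2}\prod_{i=1}^b\sigma_i .
\]
\end{lemma}

\emph{Proof.} For a map $\alpha:[b]\to[n]$, write $\Lambda_\alpha=\Lambda(w_1(\alpha(1)),\dots,w_b(\alpha(b)))$. Put $c(r)=(-1)^r(1-r)$. We claim that
\begin{equation}\label{identity}
\sum_{\alpha\text{ injective}}\Lambda_\alpha=\sum_{\alpha}\Lambda_\alpha\prod_{s=1}^nc\big(|\alpha^{-1}(s)|\big).
\end{equation}
After expanding in bases, it suffices to check this when the $w_i$ are scalar and $\Lambda$ is the product. Let $y_s=\sum_it_iw_i(s)$. Since $\sum_sy_s=0$,
\[
\prod_s(1+y_s)=\prod_s(1+y_s)e^{-y_s}=\prod_s\sum_{r\ge0}c(r)\frac{y_s^r}{r!}.
\]
Comparing the coefficients of $t_1\cdots t_b$ proves \eqref{identity}.

Let $Z_1,\dots,Z_n$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. For every $r\ge0$ we have $\E Z_s^r=(2^r+2(-1)^r)/3\ge|c(r)|$. The modulus of \eqref{identity} is therefore at most
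\[
\sum_\alpha\E\prod_{i=1}^b\|w_i(\alpha(i))\|Z_{\alpha(i)}=\E\prod_{i=1}^b\sum_s\|w_i(s)\|Z_s .
\]
If $\sum_sa_s^2=1$, Hoeffding's inequality gives $\PP(|\sum_sa_sZ_s|>t)\le2e^{-2t^2/9}$. Thus
\[
\E\Big|\sum_sa_sZ_s\Big|^b\le2\,\Gamma(b/2+1)(9/2)^{b/2}\le(9b/2)^{b/2}.
\]
By H\"older's inequality, the modulus of \eqref{identity} is at most $(9bn/2)^{b/2}\prod_i\sigma_i$. It remains to divide by the number of injections, which is $n(n-1)\cdots(n-b+1)\ge(n/e)^b$. $\blacksquare$

\begin{lemma}\label{column}
Let $k$ and $\rho$ be as in Theorem \ref{product}, and let $\Lambda$ be a contraction on $H_1\times\dots\times H_k$. For $v_i:[n]\to H_i$, put $m_i=n^{-1}\sum_sv_i(s)$ and $\sigma_i^2=n^{-1}\sum_s\|v_i(s)-m_i\|^2$. Then
\[
\big|\E\Lambda\big(v_1(\tau(1)),\dots,v_k(\tau(k))\big)\big|\le\prod_{i=1}^k\big(\|m_i\|^2+\rho^2\sigma_i^2\big)^{1/2}.
\]
\end{lemma}

\emph{Proof.} If $\rho=1$, apply Proposition \ref{perm} with $a_i=\|v_i\|$ for $i\le k$ and $a_i=1$ for $i>k$. Suppose now that $\rho^2=400k/n$. By continuity and homogeneity we may assume that $\|m_i\|=1$ for all $i$. Let $e_b$ be the elementary symmetric polynomial of degree $b$ in $\rho^2\sigma_1^2,\dots,\rho^2\sigma_k^2$, and let $t=\sum_{b\ge1}e_b$. The desired bound is $\sqrt{1+t}$.

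Write $v_i=m_i+w_i$ and expand $\Lambda$ according to the set $B$ of arguments in which $w_i$ is chosen. The empty set contributes at most $1$, and singletons contribute $0$. By Lemma \ref{centered} and the Cauchy--Schwarz inequality, the sets of size $b\ge2$ contribute at most
\[
\Big(\frac{9e^2b}{2n\rho^2}\Big)^{b/2}\binom kb^{1/2}e_b^{1/2}\le\Big(\frac{9e^3}{800}\Big)^{b/2}e_b^{1/2}\le2^{-b}e_b^{1/2}.
\]
Since $e_b\le e_1e_{b-1}$, we have $\sum_{b\ge2}e_b\le\min(t,t^2)$. As $\sum_{b\ge2}4^{-b}=1/12$, the total is at most $1+\min(\sqrt t,t)/\sqrt{12}$. The square of this number is at most $1+2t/\sqrt{12}+t/12\le1+t$. $\blacksquare$

\medskip
\emph{Proof of Theorem \ref{product}.} Given the permutations, the points are independent and uniform in their cells. We may therefore replace each $g_i$ by its cell averages, which does not change $\|g_i\|_{(\rho)}$. Let $H^{(d)}$ be the space of step functions of $d$ variables, with the Hilbert norm $\|\cdot\|_{(\rho)}$. We show by induction that
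\[
\Lambda_d(g_1,\dots,g_k)=\E\prod_ig_i(x^{(i)})
\]
is a contraction on $(H^{(d)})^k$. This is trivial for $d=0$. For $d\ge1$, let $v_i(s)\in H^{(d-1)}$ be the section of $g_i$ on the $s$th stratum of $x_d$. In the notation of Lemma \ref{column}, $\|g_i\|_{(\rho)}^2=\|m_i\|^2+\rho^2\sigma_i^2$. Since the columns are independent,
\[
\Lambda_d(g_1,\dots,g_k)=\E\Lambda_{d-1}\big(v_1(\tau_d(1)),\dots,v_k(\tau_d(k))\big).
\]
Lemma \ref{column} completes the induction. $\blacksquare$

For independent points and $Ph=0$, the product $\prod_i(1+h(x^{(i)}))$ has mean one. The next result shows that this remains nearly true under LHS when $h$ is small and its main effects are much smaller.

\begin{corollary}\label{generating}
There are absolute constants $c_0,C>0$ such that, for complex-valued $h$ with $Ph=0$ and $\|h\|_2\le c_0$,
\[
\Big|\E\prod_{i=1}^n\big(1+h(x^{(i)})\big)-1\Big|\le C\lambda e^{C\lambda},\qquad\lambda=n\|\Pi_1h\|_2^2+\|h\|_2^2 .
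\]
\end{corollary}

\emph{Proof.} By exchangeability, the difference equals $\sum_{k\ge2}\binom nk\E\prod_{i\le k}h(x^{(i)})$. We have $\|h\|_{(\rho)}\le\rho\|\Pi_1h\|_2+\rho^2\|h\|_2$ and $\binom nk\le(en/k)^k$. Put $a=40e\sqrt n\|\Pi_1h\|_2$ and $b=800e\|h\|_2$. By Theorem \ref{product}, the $k$th term has modulus at most
\[
\Big(\frac{a}{2\sqrt k}+\frac b2\Big)^k\le\frac{a^k}{k^{k/2}}+b^k .
\]
Choose $c_0$ so that $b\le1/2$. Then $\sum_{k\ge2}b^k\le2b^2$. Moreover,
\[
\sum_{k\ge2}\frac{a^k}{k^{k/2}}\le a^2\sum_{l\ge0}2^{-l/2}\frac{(\sqrt2a)^l}{\sqrt{l!}}\le\sqrt2\,a^2e^{a^2}
\]
by the Cauchy--Schwarz inequality. $\blacksquare$

\subsection{Proof of Theorem \ref{BE}}

In this proof, constants depend only on $q$. Put
\[
\xi=n^{-1/2}R^{-1/2}g^\circ,\qquad\varepsilon=nP|\xi|^3\ge n^{-1/2}.
\]
Then $P\xi=0$, $\Pi_1\xi=0$ and $P\xi\xi^T=I/n$. We must prove a bound $C\varepsilon$, so we may assume that $\varepsilon$ is smaller than any prescribed constant. Let $\bar\xi=\xi1_{\{|\xi|\le1\}}$ and $W=\sum_i\bar\xi(x^{(i)})$. By a union bound, $W$ differs from $R^{-1/2}\G g$ with probability at most $\varepsilon$. It is thus enough to treat $W$.

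\emph{Step 1: the Laplace transform.} Let $z\in\mathbb C^q$ with $|\operatorname{Re}z|\le\sqrt q$, and put $T=1+|z|$. Assume that $T\varepsilon\le c_1$, where $c_1$ is a small constant. With $z\cdot y=\sum_lz_ly_l$, set
\[
r=e^{z\cdot\bar\xi}-1-z\cdot\xi .
\]
We have, pointwise,
\begin{equation}\label{taylor}
|r|^2\le CT^3|\xi|^3,\qquad\big|r-\tfrac12(z\cdot\xi)^2\big|\le CT^3|\xi|^3 .
\end{equation}
On $\{|\xi|>1\}$ this is clear, because $r=-z\cdot\xi$. On $\{|\xi|\le1\}$ it follows from Taylor's formula and from $|e^w-1-w|\le C\min(|w|,|w|^2)$ for $|\operatorname{Re}w|\le\sqrt q$.

Let $\chi=Pe^{z\cdot\bar\xi}$. By \eqref{taylor}, $\chi=1+z\cdot z/(2n)+O(T^3\varepsilon/n)$. Since $T/\sqrt n\le T\varepsilon\le c_1$, we get $|\chi-1|\le CT^2/n\le1/2$ and
\[
n\log\chi=\tfrac12z\cdot z+O(T^3\varepsilon+T^4/n)=\tfrac12z\cdot z+O(T^3\varepsilon).
\]
The function $h=e^{z\cdot\bar\xi}/\chi-1$ is centered, and $\|h\|_2\le CT/\sqrt n\le c_0$ if $c_1$ is small. Its linear term has no main effects: $\Pi_1h=\chi^{-1}\Pi_1r$. Hence \eqref{taylor} gives $n\|\Pi_1h\|_2^2\le CT^3\varepsilon$, and Corollary \ref{generating} applies with $\lambda\le CT^3\varepsilon$. As $\E e^{z\cdot W}=\chi^n\,\E\prod_i(1+h(x^{(i)}))$, we obtain
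\begin{equation}\label{laplace}
\big|\E e^{z\cdot W}-e^{z\cdot z/2}\big|\le\big|e^{z\cdot z/2}\big|\,CT^3\varepsilon\,e^{CT^3\varepsilon}\le C\varepsilon\,e^{-|\operatorname{Im}z|^2/4}.
\end{equation}
The last inequality uses $T^3\varepsilon\le c_1T^2$, with $c_1$ now fixed small enough.

\emph{Step 2: Fourier inversion.} Let $\Delta(t)=\E e^{\ii t\cdot W}-e^{-|t|^2/2}$ and $\delta=2\varepsilon/c_1$. The function in \eqref{laplace} is entire. Cauchy's estimates on polydiscs of radius one show that all derivatives of $\Delta$ of order at most $q+1$ are bounded by $C\varepsilon e^{-|t|^2/8}$ for $|t|\le1/\delta$.

Fix a Schwartz probability density whose Fourier transform $\hat K$ is supported in the unit ball. Let $Y$ have this density, let $N$ be standard normal, and take $W,Y,N$ independent. The difference $p$ between the densities of $W+\delta Y$ and $N+\delta Y$ has Fourier transform $\Delta(t)\hat K(\delta t)$. The derivatives of this function up to order $q+1$ have $L^1$ norm at most $C\varepsilon$. Therefore $|p(y)|\le C\varepsilon(1+|y|)^{-q-1}$, and $\int|p|\le C\varepsilon$.

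\emph{Step 3: removing the smoothing.} This step is classical \cite{BR}. It uses the fact that the $s$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $C_qs$. Let $\nu$ be the law of $W$ minus the law of $N$, and let $\eta=\sup_A|\nu(A)|$ over convex sets. Choose $s=C\delta$ with $\PP(|\delta Y|<s)\ge3/4$.

Suppose that $\nu(A)\ge0$, and let $A^s$ be the open $s$-neighborhood of $A$. For $|y|<s$ we have $A\subset A^s-y\subset A^{2s}$, so $\nu(A^s-y)\ge\nu(A)-Cs$. For all other $y$ we have $\nu(A^s-y)\ge-\eta$. Averaging over $y=\delta Y$ gives
\[
\tfrac34|\nu(A)|-\tfrac14\eta\le\int|p|+Cs .
\]
If $\nu(A)<0$, the same inequality follows by using the inner parallel set of $A$. Taking the supremum over $A$ yields $\eta\le C\varepsilon$. $\blacksquare$

\begin{corollary}\label{CLT}
Let $(d_n)$ be arbitrary and let $g_n:[0,1]^{d_n}\to\R^q$. If the functions $|g_n|^2$ are uniformly integrable and $R_n(g_n)\to R$, then $\G g_n$ tends in distribution to $\mathcal N_q(0,R)$.
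\end{corollary}

\emph{Proof.} By the Cram\'er--Wold device we may take $q=1$. If $R=0$, use Proposition \ref{basic}. Otherwise let $g_n'=g_n1_{\{|g_n|\le n^{1/12}\}}$. Then $\|g_n-g_n'\|_2\to0$, so $\G(g_n-g_n')=o_p(1)$ and $R_n(g_n')\to R$. Since $\|(g_n')^\circ\|_3^3\le Cn^{1/4}$, Theorem \ref{BE} applies to $g_n'$. $\blacksquare$

\section{$Z$-estimators and $M$-estimators under LHS in any dimension}\label{Z}

In this section the parameter $\theta\in\R^q$ has fixed dimension. The number of inputs $d=d_n$ is arbitrary, and all functions may depend on $n$. Fix $L>0$ and $\gamma\in(0,1]$. We say that a family $(f_\theta)_{\theta\in B}$ satisfies condition (H) if
\[
\Big\|\sup_{\theta'\in B,\ |\theta'-\theta|\le\delta}|f_{\theta'}-f_\theta|\Big\|_2\le L\delta^\gamma\qquad\text{for all }\theta\in B,\ \delta>0. \tag{H}
\]
Conditions of this type go back to Huber \cite{Huber}. They allow Lipschitz scores ($\gamma=1$) as well as the discontinuous scores of quantiles ($\gamma=1/2$).

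\begin{lemma}\label{maximal}
Let $B$ be a ball of radius at most one. Let real functions $(f_\theta)_{\theta\in B}$ satisfy (H), and suppose that $F=\sup_B|f_\theta|$ has $\|F\|_2\le\sigma$. Then
\[
\E\sup_B|\G f_\theta|\le C\big(\sigma\sqrt{\log n}+n^{-2}\big),\qquad C=C(q,L,\gamma).
\]
\end{lemma}

\emph{Proof.} Cover $B$ by at most $n^C$ balls of radius $n^{-3/\gamma}$ with centers $\theta_l\in B$. Let $F_l$ be the corresponding suprema in (H). On the $l$th ball,
\[
|\G(f_\theta-f_{\theta_l})|\le\sqrt n(P_n+P)F_l\le|\G F_l|+2Ln^{-5/2}.
\]
It remains to bound the maximum of $|\G\varphi|$ over at most $2n^C$ functions with $|\varphi|\le2F$.

Let $M=\sigma\sqrt{n/\log n}$. The parts $\varphi1_{\{F>M\}}$ contribute at most $4\sqrt n\,P(F1_{\{F>M\}})\le4\sigma\sqrt{\log n}$ to the expected maximum. Let $\varphi'=\varphi1_{\{F\le M\}}$ and $t=\sqrt{\log n}/(8\sigma)$, so that $2t|\varphi'-P\varphi'|/\sqrt n\le1$. Theorem \ref{product} with $k=n$ gives
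\[
\E e^{\pm t\G\varphi'}\le\big(Pe^{\pm2t(\varphi'-P\varphi')/\sqrt n}\big)^{n/2}\le e^{8t^2\sigma^2}\le n .
\]
By Jensen's inequality, $\E\max|\G\varphi'|\le t^{-1}\log(4n^{C+1})$. $\blacksquare$

In the next theorem, $B$ is a fixed ball of radius $\delta_0\le1$ around $\theta_0$. The terms $o(\cdot)$ refer to the joint limit $n\to\infty$, $\theta\to\theta_0$.

\begin{theorem}\label{ZM}
Let $\psi:[0,1]^{d_n}\to\R^q$ satisfy $P\psi=0$ and $R_n(\psi)\to R$, with $|\psi|^2$ uniformly integrable in $n$. Let $\hat\theta_n\to\theta_0$ in probability. Assume one of the following.
\begin{enumerate}
\item \emph{($Z$-estimators.)} The family $(\psi_\theta)_{\theta\in B}$ satisfies (H), $\psi_{\theta_0}=\psi$, and
\[
P\psi_\theta=V(\theta-\theta_0)+o(|\theta-\theta_0|)
\]
with $V$ non-singular. Moreover, $P_n\psi_{\hat\theta_n}=o_p(n^{-1/2})$.
\item \emph{($M$-estimators.)} The real family $(m_\theta)_{\theta\in B}$ satisfies (H), and
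\[
P(m_\theta-m_{\theta_0})=\tfrac12(\theta-\theta_0)^TV(\theta-\theta_0)+o(|\theta-\theta_0|^2)
\]
with $V$ positive definite. The remainder $r_\theta=m_\theta-m_{\theta_0}-(\theta-\theta_0)^T\psi$ satisfies $\|\sup_{|\theta-\theta_0|\le\delta}|r_\theta|\|_2\le L\delta^{1+\gamma}$ for $\delta\le\delta_0$. Moreover, $P_nm_{\hat\theta_n}\le\inf_BP_nm_\theta+o_p(n^{-1})$.
\end{enumerate}
Then, for any sequence $(d_n)$,
\[
\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\G\psi+o_p(1),
\]
and this sequence tends in distribution to $\mathcal N_q(0,V^{-1}RV^{-T})$.
\end{theorem}

\emph{Proof.} By Corollary \ref{CLT}, only the expansion needs proof. We follow the usual scheme \cite[Chapter 5]{vdV}.

In case 1, $\sqrt nP\psi_{\hat\theta_n}=-\G\psi_{\hat\theta_n}+o_p(1)$. Apply Lemma \ref{maximal} to the components of $\psi_\theta-\psi$ on $B$. It shows that the right side is $O_p(\sqrt{\log n})$, so $|\hat\theta_n-\theta_0|=O_p(\sqrt{\log n/n})$. A second application, on the ball of radius $n^{-1/4}$, gives $\G(\psi_{\hat\theta_n}-\psi)=o_p(1)$. The expansion follows.

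In case 2, for $n^{-1/4}\le\delta\le\delta_0$, put
\[
\zeta(\delta)=\sup_{|\theta-\theta_0|\le\delta}\frac{|\G r_\theta|}{|\theta-\theta_0|+n^{-1/2}}.
\]
Summing the bounds of Lemma \ref{maximal} over dyadic radii from $\delta$ down to $n^{-1/2}$ gives $\E\zeta(\delta)\le C\delta^\gamma\sqrt{\log n}$. For $|\theta-\theta_0|\le\delta$ and $t=\sqrt n(\theta-\theta_0)$,
\[
nP_n(m_\theta-m_{\theta_0})=\tfrac12t^TVt+t^T\G\psi+o(|t|^2)+O\big(\zeta(\delta)(1+|t|)\big).
\]
Let $\hat t$ correspond to $\hat\theta_n$. Comparison with $t=0$ gives $\hat t=O_p(\sqrt{\log n})$ when we take $\delta=\delta_0$, and then $\hat t=O_p(1)$ when we take $\delta=n^{-1/4}$. Comparison with $t^*=-V^{-1}\G\psi$ now gives $(\hat t-t^*)^TV(\hat t-t^*)=o_p(1)$. $\blacksquare$

Under i.i.d.\ sampling, $R_n(\psi)$ is replaced by the larger matrix $\Cov(\psi)$. For a fixed model, Theorem \ref{ZM} contains the CLT of \cite{Hakimi} and removes its assumptions of differentiability, of a third moment and of a non-singular $R$.

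For monotone scores, Theorem \ref{BE} also gives a finite-sample bound.

\begin{theorem}\label{mono}
Let $q=1$ and let $\psi_\theta$ be non-decreasing in $\theta$. Suppose that $P_n\psi_\theta\le0$ for $\theta<\hat\theta_n$ and $P_n\psi_\theta\ge0$ for $\theta>\hat\theta_n$. Put $\sigma_\theta^2=R_n(\psi_\theta)$. Assume that $V,\sigma_{\theta_0}\ge1/L$ and that, for $|\theta-\theta_0|\le1/L$,
\[
\|\psi_\theta\|_3\le L,\qquad|P\psi_\theta-V(\theta-\theta_0)|\le L|\theta-\theta_0|^2,\qquad|\sigma_\theta^2-\sigma_{\theta_0}^2|\le L|\theta-\theta_0|^\gamma .
\]
Then, for all $n$ and $d$,
\[
\sup_t\big|\PP\big(\sqrt n\,V(\hat\theta_n-\theta_0)/\sigma_{\theta_0}\le t\big)-\Phi(t)\big|\le C(L,\gamma)\,n^{-\gamma/2}.
\]
\end{theorem}

\emph{Proof.} Let $\theta=\theta_0+t\sigma_{\theta_0}/(V\sqrt n)$ with $|t|\le c\sqrt n$ and $c$ small. We have
\[
\{P_n\psi_\theta>0\}\subset\{\hat\theta_n\le\theta\},\qquad\{\hat\theta_n<\theta\}\subset\{P_n\psi_\theta\ge0\}.
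\]
By Theorem \ref{BE} and Proposition \ref{basic}, both events involving $P_n\psi_\theta$ have probability $\Phi(\sqrt nP\psi_\theta/\sigma_\theta)+O(n^{-1/2})$. The argument of $\Phi$ equals $t(1+\eta)$ with $|\eta|\le C(|t|/\sqrt n)^\gamma\le1/2$. Furthermore, $|\Phi(t(1+\eta))-\Phi(t)|\le|t\eta|e^{-t^2/8}\le Cn^{-\gamma/2}$. This proves the bound for $|t|<c\sqrt n$, and monotonicity extends it to all $t$. $\blacksquare$

To check the last assumption, note that
\[
\sigma_\theta^2-\sigma_{\theta_0}^2=P\big[(\psi_\theta-\psi_{\theta_0})(\psi_\theta+\psi_{\theta_0})^\circ\big].
\]
For Lipschitz scores, such as that of Huber's location estimator, it holds with $\gamma=1$, and the rate is $n^{-1/2}$. For quantiles of an output with bounded density, H\"older's inequality and Proposition \ref{basic} allow every $\gamma<1$.

\section{Application: confidence regions from a single design}\label{appl}

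\subsection{Estimating the variance when $d=o(n^2)$}

For an integer $1\le m<n/2$ and $s,t\in[n]$, put
\[
\kappa(s,t)=2\sum_{l=1}^m\cos\frac{2\pi l(s-t)}n+\frac{2m}{n-1},\qquad K_{ii'}=\sum_{j=1}^d\kappa\big(\tau_j(i),\tau_j(i')\big).
\]
We estimate $R_n(g)$ by
\[
\hat R_n(g)=P_n(gg^T)-(P_ng)(P_ng)^T-U,\qquad U=\frac1{n(n-1)}\sum_{i\ne i'}K_{ii'}\,g(x^{(i)})g(x^{(i')})^T .
\]
This needs no further run of the simulator. The contribution of one coordinate to $U$ is, up to normalization, the bias-corrected Fourier estimate of a main effect used in sensitivity analysis \cite{Tissot}. Our task is to control the sum of $d$ such estimates under LHS.

For real $g$, let $g_j(x_j)=\prod_{j'\ne j}E_{j'}g-Pg$ be the $j$th main effect, extended periodically. Define
\[
\omega_g(\delta)=\sup_{0\le t\le\delta}\sum_{j=1}^d\|g_j(\cdot+t)-g_j\|_2^2 .
\]
For each fixed $g\in L^2$, $\omega_g(\delta)\to0$ as $\delta\to0$. No regularity is asked of the interactions.

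\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for real $g$, $n\ge5$, $1\le m<n/2$ and $m\sqrt d\le n$,
\[
\E\big|\hat R_n(g)-R_n(g)\big|\le C\,\|g-Pg\|_8^2\Big(\frac{m\sqrt d}{n}\Big)^{1/2}+\omega_g(1/m).
\]
\end{theorem}

\emph{Proof.} We have $\sum_{t\ne s}\kappa(s,t)=0$, so adding a constant to $g$ does not change $\hat R_n(g)$. We may thus assume that $Pg=0$ and $\|g\|_8=1$. By Proposition \ref{basic}, $P_ng^2-(P_ng)^2$ is within $Cn^{-1/2}$ of $\|g\|_2^2$ in $L^1$. It remains to compare $U$ with $\|\Pi_1g\|_2^2$. Write $H_{ii'}=K_{ii'}g(x^{(i)})g(x^{(i')})$ and $M=m\sqrt d$.

\emph{The mean.} Let $F_j$ act on the variable $x_j$ by projecting onto the step functions with discrete Fourier frequencies $1\le|l|\le m$. Averaging against $\kappa(s,t)$ over the strata $t\ne s$ defines the operator
\[
B_j=\frac n{n-1}\Big(F_j-\frac{2m}{n-1}D_j\Big).
\]
It satisfies $B_j=D_jB_jD_j$ and $\|B_j\|\le2$. By independence of the columns,
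\[
\E\big[K_{12}g(x^{(2)})\mid x^{(1)}\big]=\mathcal Bg(x^{(1)}),\qquad\mathcal B=\sum_jB_j\prod_{j'\ne j}\Big(E_{j'}-\frac{D_{j'}}{n-1}\Big).
\]
The operator $\mathcal B$ vanishes on the orthogonal complement of the step functions. It preserves the range of each $Q_u$, where it equals $(1-n)^{1-|u|}\sum_{j\in u}B_j$. For $|u|\ge2$ this has norm at most $4/(n-1)$. Hence $\|\mathcal Bg\|_2\le2$ and
\[
\E U=P(g\,\mathcal Bg)=\sum_j\|F_jg_j\|_2^2+O(m/n).
\]
Let $J=\lceil n/m\rceil$. For $m<|l|\le n/2$,
\[
\frac1J\sum_{r=0}^{J-1}\big|e^{2\pi\ii lr/n}-1\big|^2\ge2-\frac{2}{J|\sin(\pi l/n)|}\ge1 .
\]
The shifts by $r/n\le1/m$ commute with $S_j$, so Parseval's identity gives
\[
0\le\|\Pi_1g\|_2^2-\sum_j\|F_jg_j\|_2^2\le\omega_g(1/m).
\]

\emph{The variance.} The variable $K_{12}$ is a sum of $d$ independent centered terms bounded by $3m$. Thus $\|K_{12}\|_8\le CM$, and $\Var H_{12}\le CM^2$ by H\"older's inequality. Exchangeability gives
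\[
\Var U\le\frac{2\Var H_{12}}{n(n-1)}+\frac4n\Cov(H_{12},H_{13})_++\Cov(H_{12},H_{34})_+ .
\]
In one column, conditional expectation from rows $(3,4)$ to rows $(1,2)$ is a self-adjoint operator. It factors through the unordered pairs of strata, on which it is the random walk on the Kneser graph of $2$-subsets of $[n]$. Its non-zero eigenvalues are therefore
\[
1\ \text{(simple)},\qquad-\frac2{n-2},\qquad\frac2{(n-2)(n-3)} .
\]
On centered functions, its $d$th tensor power has no eigenvalue above $4/(n-2)^2$. Hence $\Cov(H_{12},H_{34})\le CM^2/n^2$.

Given $x^{(1)}$, the other rows form a Latin hypercube on the $n-1$ remaining strata. By the analogue of \eqref{pair}, the conditional covariance of $H_{12}$ and $H_{13}$ is at most $(n-2)^{-2}\Var(H_{12}\mid x^{(1)})$. Their common conditional mean is $(g\,\mathcal Bg)(x^{(1)})$, and
\[
\|g\,\mathcal Bg\|_2^2\le\|\mathcal Bg\|_{8/3}^2\le\|\mathcal Bg\|_2\|\mathcal Bg\|_4\le2\|K_{12}g(x^{(2)})\|_4\le CM .
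\]
Altogether, $\Var U\le C(M/n+M^2/n^2)\le CM/n$. $\blacksquare$

From now on take $m=\lceil(n/\sqrt d)^{1/3}\rceil$. If $d=o(n^2)$, then $m\to\infty$ and $m\sqrt d/n\to0$.

\begin{corollary}\label{region}
In case 1 of Theorem \ref{ZM}, let $R$ be non-singular and $d=o(n^2)$. Suppose that $\sup_B\|\psi_\theta\|_8$ is bounded, and that $\omega_g(\delta)\to0$ as $\delta\to0$, uniformly in $n$, for each component $g$ of $\psi$. Let $\bar\theta_n$ be a point of $n^{-1/2}\mathbb Z^q$ nearest to $\hat\theta_n$, and put $\hat R=\hat R_n(\psi_{\bar\theta_n})$. Then $\hat R\to R$ in probability, and
\[
\big\{\theta:\ n(P_n\psi_\theta)^T\hat R^{-1}(P_n\psi_\theta)\le\chi^2_{q,1-\alpha}\big\}
\]
contains $\theta_0$ with probability tending to $1-\alpha$.
\end{corollary}

\emph{Proof.} The map $g\mapsto\omega_g(\delta)^{1/2}$ is a seminorm bounded by $2\|g\|_2$. By (H), Theorem \ref{upper} and polarization, $\hat R_n(\psi_{\theta_n})\to R$ in probability for every deterministic sequence $\theta_n\to\theta_0$. We now use Le Cam's discretization argument. With probability arbitrarily close to one, $\bar\theta_n$ is one of the boundedly many grid points within $Cn^{-1/2}$ of $\theta_0$. Thus $\hat R\to R$, and Corollary \ref{CLT} gives the coverage. $\blacksquare$

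\subsection{The condition $d=o(n^2)$ is necessary}

It is enough to consider the mean $Pg$, which is the $Z$-estimation problem with $\psi_\theta=\theta-g$. Let
\[
\mathcal G_d=\big\{g:[0,1]^d\to\R:\ \|g-Pg\|_8\le3,\ \ \omega_g(\delta)\le10\delta\text{ for all }\delta>0\big\}.
\]
Estimators and intervals may be any measurable functions of the data $(x^{(i)},g(x^{(i)}))_{i\le n}$.

\begin{theorem}\label{lower}
Let $d=d_n$.
\begin{enumerate}
\item There is an estimator of $R_n(g)$ that is consistent uniformly over $\mathcal G_d$ if and only if $d/n^2\to0$.
\item Let $d/n^2\to\infty$ and $0<\alpha<1$. Let $I_n$ be intervals such that
\[
\liminf_n\inf_{g\in\mathcal G_d}\PP_g(Pg\in I_n)\ge1-\alpha .
\]
Then there are additive functions $g_n\in\mathcal G_d$, with $\Var(g_n)\to1$ and $P_ng_n=Pg_n$ almost surely, for which
\[
\liminf_n\sqrt n\;\E_{g_n}\operatorname{length}(I_n)\ge2\Phi^{-1}(1-\alpha/2).
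\]
\end{enumerate}
\end{theorem}

The bound in the second assertion is the normalized length of the usual interval under i.i.d.\ sampling. The scale $n^2$ is known to govern estimation of the explained variance in linear regression with independent observations \cite{Dicker,VG,KV}. Our comparison of a dense linear signal with noise follows the lower bounds in that literature.

\medskip
\emph{Proof.} Sufficiency in the first assertion follows from Theorem \ref{upper}. For the rest we may assume, along a subsequence, that $d\ge cn^2$.

Let $s$ be the step function on $[0,1]$ equal to $c_n$ on the first $\lfloor n/2\rfloor$ strata, to $-c_n$ on the last $\lfloor n/2\rfloor$, and to $0$ elsewhere. Choose $c_n>0$ so that $\|s\|_2=1$; then $c_n\to1$ and $c_n^2\le2$. For $a\in[0,1]$, draw the integrand at random as
\[
g(x)=\mu+\frac a{\sqrt d}\sum_{j=1}^d\eta_js(x_j)+\sqrt{1-a^2}\,\zeta(x).
\]
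Here $\mu\sim\mathcal N(0,1+a^2/n)$, the $\eta_j$ are standard normal, and $\zeta$ is a step function with standard normal values on the $n^d$ cells. All these variables are independent of each other and of the design.

We first check that, in probability,
\begin{equation}\label{prior}
R_n(g)\to1-a^2,\qquad\Var(g)\to1,\qquad1_{\{g\in\mathcal G_d\}}\to1 .
\end{equation}
We have $g^\circ=\sqrt{1-a^2}\,\zeta^\circ$, $\E(P\zeta)^2=n^{-d}$ and $\E\|\Pi_1\zeta\|_2^2=d(n-1)n^{-d}$. The first two limits now follow from the law of large numbers. That law and Khintchine's inequality also give
\[
\|g-Pg\|_8\le105^{1/8}\big(a+\sqrt{1-a^2}\big)+o_p(1)\le2.6+o_p(1).
\]
Next, $\|s(\cdot+t)-s\|_2^2\le8c_n^2t$. Any step function $b$ of one variable satisfies $\|b(\cdot+t)-b\|_2^2\le4nt\|b\|_2^2$, and we apply this to the main effects of $\zeta$. It follows that $\sup_\delta\omega_g(\delta)/\delta\le8+o_p(1)$, which proves \eqref{prior}.

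Let $\mathbb Q_a$ be the resulting law of the data. Given the design, the outputs are centered Gaussian with covariance
\[
\mathbf 1\mathbf 1^T+I+a^2\Delta,\qquad\Delta_{ii'}=\frac1d\sum_js(x_j^{(i)})s(x_j^{(i')})+\frac1n-1_{\{i=i'\}} .
\]
The entries of $\Delta$ have variance at most $4/d$. Their means are $1/n$ on the diagonal and $-1/(n(n-1))$ elsewhere. In Frobenius norm, therefore, $\E\|\Delta\|_F^2\le4n^2/d+2/n$.

The total variation distance between $\mathcal N(0,I+A)$ and $\mathcal N(0,I)$ is at most $2\|A\|_F$. Indeed, if $\|A\|_F\le1/2$, their Kullback--Leibler divergence is at most $\|A\|_F^2/2$ and Pinsker's inequality applies; otherwise the bound is trivial. Adding an independent $\mathcal N(0,\mathbf 1\mathbf 1^T)$ vector does not increase the distance. Hence
\begin{equation}\label{TV}
\operatorname{TV}(\mathbb Q_a,\mathbb Q_0)\le2a^2\big(4n^2/d+2/n\big)^{1/2}.
\end{equation}
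For a small fixed $a>0$, this is at most $1/2$. By \eqref{prior}, a uniformly consistent estimator would distinguish $\mathbb Q_a$ from $\mathbb Q_0$ with error probabilities tending to zero. This contradiction proves the first assertion.

Now let $d/n^2\to\infty$. When $a=0$, the conditional law of $Pg=\mu+P\zeta$ given the data is Gaussian. Its standard deviation $v_n$ is deterministic, and $v_n\sim n^{-1/2}$ because $\mu$ has conditional variance $1/(n+1)$ and $\Var(P\zeta)=n^{-d}$. An interval of length $\ell$ thus has conditional coverage at most $\varphi(\ell/v_n)$, where $\varphi(t)=2\Phi(t/2)-1$. Writing $\ell_n$ for the length of $I_n$, we get
\[
\E_{\mathbb Q_0}\varphi(\ell_n/v_n)\ge1-\alpha-o(1).
\]
Since $\varphi$ is bounded, \eqref{TV} gives the same inequality under $\mathbb Q_1$. By \eqref{prior}, it then holds under some realizations $g_n\in\mathcal G_d$ of the prior with $a=1$, with $\Var(g_n)\to1$. These functions are additive and satisfy $g_n^\circ=0$, so $P_ng_n=Pg_n$. Finally, $\varphi$ is concave and increasing on $[0,\infty)$, and Jensen's inequality gives
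\[
\E_{g_n}\ell_n/v_n\ge2\Phi^{-1}(1-\alpha/2)-o(1).\qquad\blacksquare
\]

\section{Conclusion and prospects}

The number of inputs plays no role in the normal approximation under LHS. The standardized third moment controls the error, as it does for independent sampling, and the variance reduction extends to non-smooth $Z$-estimators and $M$-estimators in every dimension. The number of inputs matters only when the variance has to be estimated. A single design suffices for this when $d=o(n^2)$, a range that includes designs with a fixed number of runs per input, and this range cannot be enlarged.

Several questions remain. Our constants are large, and we have not studied how $C_q$ grows with $q$, which would be needed for a growing number of parameters. It would also be interesting to know the smallest admissible $\rho$ in Theorem \ref{product}, and whether a similar inequality holds for designs based on orthogonal arrays. Finally, the likelihood of a Gaussian process, also raised in \cite{Hakimi}, is not a sample mean and is not covered here.

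\end{document}
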